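# Pseudo-joint Asymmetric Laplace Quantile Regression: Which Bounded Priors Give Posterior Contraction at Every Scale?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian estimation of several conditional quantiles when the working likelihood is a product of asymmetric Laplace densities (ALD). Sriram, Ramamoorthi and Ghosh (2016) proposed prior mass and sieve conditions for posterior consistency in this problem. For uniformly bounded quantile functions and levels away from 0 and 1, we find conditions of this kind that are both necessary and sufficient.

The posterior contracts at rate $\epsilon_n$, for every fixed learning rate and every error distribution that is regular at the quantiles, if and only if the prior satisfies a doubling condition and a local sieve condition. The number of levels is unrestricted and no moments are assumed. For the unweighted product of a growing number of ALDs, with well-spaced levels and non-crossing curves, we obtain a corresponding criterion for almost sure consistency. In both converses, the prior of the deviation from the true quantiles is held fixed while the error distribution varies. A version of the sufficiency result holds for unbounded functions under an exponential moment, which cannot be weakened.

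AMS (2000) *subject classification.* Primary 62G20; Secondary 62G08, 62C10.
*Keywords and phrases.* Asymmetric Laplace density, Bayesian quantile regression, Contraction rate, Metric entropy, Pseudo-likelihood.

## 1 Introduction

The regression quantile of Koenker and Bassett (1978) minimizes a sum of check losses $\rho_\tau(u)=u(\tau-I_{(u\le 0)})$. Yu and Moyeed (2001) obtained a Bayesian procedure by using the ALD $f_\tau(u)=\tau(1-\tau)e^{-\rho_\tau(u)}$ as a working likelihood. Sriram et al. (2013) established its consistency for linear models.

Sriram, Ramamoorthi and Ghosh (2016), referred to below as SRG, treated several levels $\tau_1<\dots<\tau_K$ together by multiplying ALDs. With fixed scales $\sigma_j$, the contribution of $(Y_i,X_i)$ is

$$\prod_{j=1}^K f_{\tau_j}\Big(\frac{Y_i-Q_{\tau_j}(X_i)}{\sigma_j}\Big)\ \propto\ \exp\Big\{-\lambda\sum_{j=1}^K w_j\,\rho_{\tau_j}(Y_i-Q_{\tau_j}(X_i))\Big\}. \tag{1}$$

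Here $\lambda=\sum_j\sigma_j^{-1}$ is the learning rate, and the weights $w_j=1/(\lambda\sigma_j)$ add up to one. The main theorem of SRG concerns unit scales, fixed $K$ and uniformly bounded functions. It asserts consistency in the empirical $L_2$ metric under a prior mass condition and a sieve condition involving supnorm entropy.

Rates are available from other work. Sriram and Ramamoorthi (2018) give sufficient conditions for a single non-linear quantile. Kleijn and van der Vaart (2006) treat general misspecified models through prior mass and entropy. Grünwald and Mehta (2020) and Syring and Martin (2023) avoid entropy by taking the learning rate sufficiently small. Mildner (2026) obtains almost sure rates for general Gibbs posteriors from hypotheses on the deviations of the empirical loss. For correctly specified models, exponential consistency was characterized by Barron (1988); see also Choi and Ramamoorthi (2008) and Xing and Ranneby (2008). We know of no earlier result showing that a metric entropy condition on the prior is necessary for (1).

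Our aim is to determine exactly what the prior must satisfy. A change in the unit of the response changes $\lambda$, and the error distribution is unknown. We therefore ask for contraction at every scale and under every regular error distribution. Like the conditions of SRG, ours involve the prior only through the law of $\mathbf Q-\mathbf Q_0$, where $\mathbf Q_0$ is the vector of true quantile functions. This law is held fixed as the errors vary.

For bounded functions and non-extreme levels, Theorem 1 gives a necessary and sufficient condition for a prescribed rate, with any number of levels. The condition is a form, imposed at each radius, of the prior ratio and local entropy conditions of Ghosal et al. (2000). Entropy is needed only in a Brownian bridge norm, which can be much weaker than the norm of contraction.

Theorem 2 treats a common fixed scale and a possibly growing number of well-spaced levels, under a variation bound satisfied by bounded non-crossing curves. For fixed $K$, it shows that the sieve condition of SRG becomes necessary once the supnorm is replaced by the empirical norm. It also yields their theorem under an identifiability condition, which their statement omits but needs (Remark 3).

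Section 2 contains these results. Section 3 considers unbounded functions, Section 4 studies a random histogram prior, and Section 5 concludes.

## 2 Main Result

Let $Y_1,\dots,Y_n$ be independent with distribution functions $F_i$, and let $X_1,\dots,X_n$ be non-random covariates in an arbitrary set. The true quantiles $q_{ij}=Q_{0\tau_j}(X_i)$ are assumed to satisfy $F_i(q_{ij})=\tau_j$, and we put $Z_{ij}=Y_i-q_{ij}$. All levels lie in a fixed interval $[\tau_*,1-\tau_*]$ with $\tau_*>0$.

The covariates, the $F_i$, the number $K=K_n$, the levels, the weights and the prior may depend on $n$. Almost sure statements are proved by the Borel–Cantelli lemma, so they hold however the samples for different $n$ are coupled.

We describe $\mathbf Q$ by its deviation from the truth, $t_{ij}=Q_{\tau_j}(X_i)-q_{ij}$, and write $\Pi_n$ for the prior law of the array $t$. The posterior is

$$\Pi_{n,\lambda}(U\mid Y_{1:n})=\frac1{D_\lambda}\int_U e^{-\lambda\ell(t)}d\Pi_n(t),\qquad D_\lambda=\int e^{-\lambda\ell(t)}d\Pi_n(t),$$

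where $\ell(t)=\sum_{i,j}w_j\{\rho_{\tau_j}(Z_{ij}-t_{ij})-\rho_{\tau_j}(Z_{ij})\}$. We use two norms:

$$\|t\|^2=\frac1n\sum_{i,j}w_jt_{ij}^2,\qquad \|t\|_*^2=\frac1n\sum_{i,j,k}w_jw_k(\tau_j\wedge\tau_k-\tau_j\tau_k)\,t_{ij}t_{ik}.$$

For two levels with equal weights, $\sqrt2\|t\|$ is the distance $d_n(\mathbf Q,\mathbf Q_0)$ of SRG. Always $\|t\|_*\le\|t\|$, and the two norms are equivalent when the levels and weights are fixed. Since the check loss is 1-Lipschitz,

$$\ell(0)=0,\qquad |\ell(t)-\ell(t')|\le n\|t-t'\|. \tag{2}$$

The identity of Knight (1998) gives $\ell=R-S$, where

$$S(t)=\sum_{i,j}w_jt_{ij}(\tau_j-I_{(Z_{ij}\le0)}),\qquad R(t)=\sum_{i,j}w_j\int_0^{t_{ij}}(I_{(Z_{ij}\le u)}-I_{(Z_{ij}\le0)})\,du .$$

Every term of $R$ is nonnegative. The process $S$ is linear and centered, with $ES(t)^2=n\|t\|_*^2$. We write $S_i$, $R_i$ and $\ell_i$ for the contributions of the $i$th observation.

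The first assumption is implied by the boundedness assumption of SRG.

**Assumption 1.** *For some constant $M$, each $\Pi_n$ is concentrated on $\mathbb T_n=[-M,M]^{n\times K}$.*

Let $B_n(r)=\{t\in\mathbb T_n:\|t\|\le r\}$ and $\pi_n(r)=\Pi_n(B_n(r))$. The second assumption specifies the regular sampling distributions.

**Assumption 2.** *There are constants $0<a\le b$ such that, for all $n,i,j$ and $|u|\le M$,*
$$a|u|\le|F_i(q_{ij}+u)-\tau_j|\le b|u| .$$

This holds for some $a,b$ if the densities are uniformly bounded above and away from zero within a fixed distance of the quantiles. The tails are unrestricted.

**Lemma 1.** *Under Assumptions 1 and 2, let $t,t'\in\mathbb T_n$, $\theta>0$ and $C_\theta=\theta b/2+\theta^2/8$. Then*

a) $Ee^{\theta S(t)}\le e^{\theta^2n\|t\|^2/8}$ *and* $Ee^{\theta\ell(t)}\le e^{C_\theta n\|t\|^2}$;

b) $\log Ee^{\theta S(t-t')}\le\frac12\theta^2e^{2M\theta}\,n\|t-t'\|_*^2$;

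c) $\log Ee^{-\theta R(t)}\le-\frac{a(1-e^{-\theta M})}{2M}n\|t\|^2$ *and* $\log Ee^{\theta R(t)}\le\frac{b(e^{\theta M}-1)}{2M}n\|t\|^2$.

All lemmas are proved in Appendix A. Part (a) yields the following standard bound for the denominator.

**Proposition 1.** *Under Assumptions 1 and 2, for all $r,y>0$,*
$$P\big(D_\lambda<\pi_n(r)e^{-C_\lambda nr^2-y}\big)\le e^{-y}.$$

*Proof.* We may suppose $\pi_n(r)>0$. If $\nu$ is the prior conditioned on $B_n(r)$, Jensen's inequality gives $\pi_n(r)/D_\lambda\le\int e^{\lambda\ell}d\nu$. Apply Lemma 1(a) and Markov's inequality. ∎

We now state the condition on the prior. Let $\mathcal N(\delta,W,\|\cdot\|)$ be the least number of sets of diameter at most $\delta$ that cover $W$. Fix a positive sequence $\epsilon_n$ with $n\epsilon_n^2\ge1$ for large $n$.

**Assumption 3.** *For every $A\ge1$ there are $L$ and $n_0$ such that, for all $n\ge n_0$ and $r\ge L\epsilon_n$:*

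*(i)* $\pi_n(2r)\le e^{nr^2/A}\pi_n(r)$;

*(ii) some Borel set $W\subseteq B_n(r)$ satisfies*
$$\Pi_n(B_n(r)\setminus W)\le e^{-Anr^2}\pi_n(r),\qquad \log\mathcal N(r/A,W,\|\cdot\|_*)\le nr^2/A .$$

Iterating (i) shows that $\pi_n(r)>0$ for these $r$. The next lemma converts a sieve into a bound on an integral.

**Lemma 2.** *Given $C,\alpha_0,\delta>0$, there are $A_0,c>0$ with the following property. Let $A\ge A_0$ and $x>0$, and let $V$ be a jointly measurable process indexed by a probability space $(B,\nu)$. Suppose $\nu(B\setminus W)\le e^{-Ax}$, and let $p:W\to W$ be measurable with at most $e^{x/A}$ values. Suppose also that*
$$Ee^{V(t)}\le e^{Cx},\qquad Ee^{\alpha V(t)}\le e^{C\alpha^2x}\qquad(t\in B,\ 0<\alpha\le\alpha_0),$$
*and that $Ee^{V(t)-V(p(t))}\le e^{Cx/A^2}$ for $t\in W$. Then*
$$P\Big(\int e^Vd\nu>2e^{\delta x}\Big)\le3e^{-cx}.$$

The key to necessity is a lemma in the opposite direction. It constructs a sieve from an upper bound on the denominator.

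**Lemma 3.** *Let Assumption 1 hold. For each $A\ge1$ there are $\gamma,b_0,x_0>0$, depending only on $A$ and $M$, with the following property. Suppose that Assumption 2 holds with $b\le b_0$, that $x=nr^2\ge x_0$, and that $P(D_\lambda\le d)\ge3/4$ for some $\lambda,d>0$. Then some Borel set $W\subseteq B_n(r)$ satisfies*
$$\Pi_n(B_n(r)\setminus W)\le d\,e^{(2-\lambda\gamma)x},\qquad\log\mathcal N(r/A,W,\|\cdot\|_*)\le x/A .$$

In both theorems below, the levels, the weights and the laws $\Pi_n$ are given, and the sampling distribution varies.

**Theorem 1.** *Under Assumption 1, with $K_n$ arbitrary and $n\epsilon_n^2\ge1$ for large $n$, the following are equivalent.*

*(a) Assumption 3 holds.*

*(b) For every fixed $\lambda>0$ and every sampling distribution satisfying Assumption 2, there are $c,L>0$ such that, for all large $n$,*
$$E\,\Pi_{n,\lambda}(\|t\|>r\mid Y_{1:n})\le e^{-cnr^2}\qquad\text{for all }r\ge L\epsilon_n .$$

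*(c) For every fixed $\lambda>0$ and $b>0$, there is a sampling distribution satisfying Assumption 2 with this $b$ under which*
$$\lim_{L\to\infty}\limsup_{n\to\infty}E\,\Pi_{n,\lambda}(\|t\|>L\epsilon_n\mid Y_{1:n})=0 .$$

If $n\epsilon_n^2\ge\log n$, the bound in (b) is summable for large $L$, so the contraction is almost sure.

*Proof.* Throughout, $x=nr^2$ and $n$ is large.

*(a) implies (b).* Put $\kappa=a(1-e^{-2\lambda M})/(2M)$. Let $A_0$ be given by Lemma 2 for $C=2\lambda^2e^{4\lambda M}$, $\alpha_0=1$ and $\delta=\kappa/16$. Take $A\ge\max(1,A_0,256/\kappa)$, and let $r_0=L_0\epsilon_n$ be the corresponding threshold in Assumption 3. For $r\ge r_0$, write $U(r)=B_n(r)\setminus B_n(r/2)$.

The sets covering $W$ may be taken closed, then intersected with $W$ and made disjoint. Let $p$ map each nonempty piece to one of its points. By Lemma 1(a) and (b), Lemma 2 applies to $V=2\lambda S$ and the prior conditioned on $B_n(r)$.

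The term $R$ requires no entropy bound. Indeed, Lemma 1(c) gives
$$E\int_{U(r)}e^{-2\lambda R}d\Pi_n\le e^{-\kappa x/4}\pi_n(r).$$
By the Markov and Cauchy–Schwarz inequalities, there is $c_1>0$ such that, outside an event of probability at most $4e^{-c_1x}$,

$$\int_{U(r)}e^{-\lambda\ell}d\Pi_n\le\big(2e^{\kappa x/16}\pi_n(r)\big)^{1/2}\big(e^{-\kappa x/8}\pi_n(r)\big)^{1/2}\le2e^{-\kappa x/32}\pi_n(r). \tag{3}$$

Let $k\ge0$ be the least integer with $2^kr_0\ge r$. Assumption 3(i) gives
$$\log\frac{\pi_n(r)}{\pi_n(r_0)}\le\frac{nr_0^2}A\sum_{l=0}^{k-1}4^l\le\frac{2x}A\le\frac{\kappa x}{128}.$$
Choose $L\ge L_0$ with $C_\lambda L_0^2\le\kappa L^2/128$. For $r\ge L\epsilon_n$, Proposition 1 gives $D_\lambda\ge\pi_n(r_0)e^{-\kappa x/64}$ outside an event of probability at most $e^{-\kappa x/128}$.

Outside both exceptional events, the posterior probability of $U(r)$ is at most $2e^{-\kappa x/128}$. Its expectation is therefore at most $7e^{-cx}$, where $c=\min(c_1,\kappa/128)$. Summing over $U(2r),U(4r),\dots$ and increasing $L$ proves (b).

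*(b) implies (c).* Independent $N(0,b^{-2})$ responses satisfy Assumption 2 with upper constant $b$ and some $a>0$, because the levels lie in $[\tau_*,1-\tau_*]$.

*(c) implies (a).* Fix $A\ge1$. For values of $\lambda$ and $b$ to be specified, take the sampling distribution provided by (c). There is $r_0=L_0\epsilon_n$ such that $E\Pi_{n,\lambda}(\|t\|>r_0\mid Y_{1:n})\le1/16$. With probability at least $7/8$, the ball $B_n(r_0)$ thus has posterior probability at least $1/2$. Since $R\ge0$, on this event
$$D_\lambda\le2\int_{B_n(r_0)}e^{\lambda S}d\Pi_n .$$
By Lemma 1(a) and Markov's inequality, $D_\lambda\le16e^{\lambda^2nr_0^2/8}\pi_n(r_0)$ with probability at least $3/4$. Hence, for a sufficiently large $L$,

$$P\big(D_\lambda\le e^{x/(2A)}\pi_n(r)\big)\ge3/4\qquad\text{for all }r\ge L\epsilon_n. \tag{4}$$

To obtain (i), take $b=1$ and $\lambda$ so small that $C_\lambda\le1/(16A)$. We may assume $L^2\ge4A$. Proposition 1, with radius $2r$ and $y=x/(4A)$, gives $D_\lambda\ge\pi_n(2r)e^{-x/(2A)}$ with probability at least $1-e^{-1}$. This event meets the event in (4), which proves (i).

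To obtain (ii), take $\gamma,b_0,x_0$ from Lemma 3. Use (4) with $b=b_0$, $\lambda=(A+3)/\gamma$ and $L^2\ge x_0$. Lemma 3 with $d=e^x\pi_n(r)$ gives (ii). The larger of the two values of $L$ serves for both parts. ∎

When every scale equals a fixed $\sigma$, as in the original pseudo-likelihood, $\lambda=K_n/\sigma$ grows with the number of levels. For this case we use one further assumption.

**Assumption 4.** *The weights are $w_j=1/K$, and $\tau_{j+1}-\tau_j\ge\tau_*/K$. For some constant $M'$, $\Pi_n$-almost surely $\sum_{j<K}|t_{i,j+1}-t_{ij}|\le M'$ for all $i$.*

For a fixed set of equally weighted levels, this follows from Assumption 1 after decreasing $\tau_*$. For growing $K$, the variation bound holds whenever the true and modeled curves are uniformly bounded and do not cross.

**Lemma 4.** *Under Assumptions 1 and 4, there is $C=C(M,M',\tau_*)$ such that $\|t-t'\|\le C\|t-t'\|_*^{1/3}$ for all $t,t'\in\mathbb T_n$ obeying the variation bound.*

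Call a sampling distribution *identifiable* if for each $\epsilon>0$ there is $\kappa>0$ such that, for large $n$, $E\ell(t)\ge\kappa n$ for all $t$ in the support of $\Pi_n$ with $\|t\|>\epsilon$. Under Assumption 1 it suffices that $\inf_{n,i,j}|F_i(q_{ij}+u)-\tau_j|>0$ for each $u\ne0$. No density is required.

**Theorem 2.** *Under Assumptions 1 and 4, with $\lambda=K_n/\sigma$, the following are equivalent.*

*(a) For every $\epsilon>0$, $\log\pi_n(\epsilon)=o(nK_n)$. Also, for every $A\ge1$ and all large $n$, some Borel set $W_n\subseteq\mathbb T_n$ satisfies*
$$\Pi_n(W_n^c)\le e^{-AnK_n},\qquad\log\mathcal N(1/A,W_n,\|\cdot\|)\le n/A. \tag{5}$$

*(b) For every $\sigma,\epsilon>0$ and every identifiable sampling distribution, there is $c>0$ such that, almost surely for all large $n$,*
$$\Pi_{n,\lambda}(\|t\|>\epsilon\mid Y_{1:n})\le e^{-cnK_n}.$$

*(c) For every $\sigma,b>0$, there is a sampling distribution satisfying Assumption 2 with this $b$ under which $\Pi_{n,\lambda}(\|t\|>\epsilon\mid Y_{1:n})\to0$ in probability for all $\epsilon>0$.*

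*Proof.* *(a) implies (b).* Let $\kappa$ correspond to $\epsilon$, and put $\delta=\kappa/8$. Take
$$A\ge\max\{1,\ 1/\delta,\ M^2/\delta^2,\ (M+5\delta)/\sigma\}.$$
Choose a point of $W_n$ in each covering set. At each chosen point, Hoeffding's inequality gives $P(\ell<E\ell-\delta n)\le e^{-2\delta^2n/M^2}$. There are at most $e^{n/A}$ points, so almost surely none of these events occurs for large $n$.

By (2), we then have $\ell(t)\ge5\delta n$ at every support point $t\in W_n$ with $\|t\|>\epsilon$. On all of $\mathbb T_n$ we have $\ell\ge-Mn$. The numerator of the posterior probability is therefore at most
$$e^{-5\delta\lambda n}+e^{(M-A\sigma)\lambda n}\le2e^{-5\delta\lambda n}.$$
Again by (2), $D_\lambda\ge e^{-\delta\lambda n}\pi_n(\delta)\ge e^{-2\delta\lambda n}$ for large $n$. This proves (b).

*(b) implies (c).* Use normal responses as before.

*(c) implies (a).* For each $\epsilon>0$, consistency and (2) give, with probability tending to one,

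$$e^{-M\lambda n}\le D_\lambda\le2e^{\epsilon\lambda n}\pi_n(\epsilon). \tag{6}$$

Hence $\liminf(nK_n)^{-1}\log\pi_n(\epsilon)\ge-(M+\epsilon)/\sigma$. Letting $\sigma\to\infty$ proves the first part of (a).

Next take $\gamma$ and $b_0$ from Lemma 3 for a constant $A'$, and use (6) with $b=b_0$ and $\epsilon=\gamma M^2/2$. Apply the lemma with $r=M$ and $d=2e^{\epsilon\lambda n}$. It gives a set $W$ with
$$\Pi_n(W^c)\le2e^{(2-\lambda\gamma/2)nM^2},\qquad\log\mathcal N(M/A',W,\|\cdot\|_*)\le nM^2/A'.$$
Remove from $W$ the null set on which the variation bound fails. By Lemma 4, the entropy bound in (5) holds when $A'$ is large. Since $\gamma$ does not depend on $\sigma$, a small $\sigma$ then gives the probability bound in (5). ∎

**Remark 1 (Meaning of the converses).** For $K=1$, the sampling distributions in (b) and (c) may be restricted to those with a given true quantile function, because normal errors of any variance can be centered at it. The prior for $\mathbf Q$ and the truth are then both fixed. The same is true for fixed levels whose true curves are more than $2M$ apart. One takes a small constant density within distance $M$ of each quantile.

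In general, spreading out the errors moves the true curves apart, and the prior moves with them. This cannot be avoided. Let $K=2$, with fixed levels and weights, and let $q_{i2}=q_{i1}+1$. Give prior mass $1/2$ to $0$, and spread the rest uniformly over the arrays $t_{ij}=2+\delta\zeta_i$, $\zeta\in\{-1,1\}^n$. Assumption 3(ii) fails for every $\epsilon_n\to0$. However, every sampling distribution with these quantiles has $E\ell(2\cdot\mathbf 1)\ge w_1(\tau_2-\tau_1)n$, where $\mathbf 1$ is the array of ones. For small $\delta$, (2) and Hoeffding's inequality show that the posterior concentrates at $0$ for every $\lambda$.

**Remark 2 (The weaker norm).** Let $K_n\to\infty$ with equal weights. Give mass $1/2$ to $0$, and spread the rest uniformly over $t_{ij}=(-1)^j\zeta_i$. Every set of prior probability at least $3/4$ has exponentially large covering numbers in $\|\cdot\|$ at a small fixed diameter. In $\|\cdot\|_*$, the whole support has diameter at most $2/K_n$. Assumption 3 therefore holds with $\epsilon_n=n^{-1/2}$, and Theorem 1 would be false with entropy measured in $\|\cdot\|$.

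**Remark 3 (The theorem of SRG).** For fixed $K$, the sieve assumption of SRG implies (5). Under identifiability, their prior mass assumption implies $\liminf\pi_n(\epsilon)>0$. Theorem 2 then gives their conclusion at every scale, with an exponential bound.

Some identifiability condition is needed. Take levels $(1/4,3/4)$ and continuous, strictly increasing $F_i$ with
$$F_i(0)=1/4,\qquad F_i(1)=1/4+4^{-i},\qquad F_i(2)=3/4.$$
The uniform prior on the constant pairs $(0,2)$ and $(1,2)$ satisfies their three assumptions. Only finitely many $Y_i$ fall in $(0,1]$, almost surely. The log posterior odds are thus the centered random walk $\sum_{i\le n}(1/4-I_{(Y_i\le0)})$ plus an almost surely bounded term, and consistency fails. The proof of their Lemma 1 applies $e^u-1<2u$ to negative $u$, where it is not valid.

**Remark 4 (Parametric example).** Let $t=t(\vartheta)$ satisfy Assumption 1, where $\vartheta$ ranges over a compact subset of $\mathbb R^p$ with interior true value $\vartheta_0$. Suppose $\|t(\vartheta)\|\ge c|\vartheta-\vartheta_0|$ and $\|t(\vartheta)-t(\vartheta')\|\le C|\vartheta-\vartheta'|$. If the prior density is bounded above and away from zero, then $\pi_n(r)\asymp\min(r^p,1)$. The covering number of the support within $B_n(r)$ at diameter $r/A$ is bounded in terms of $A$. Theorem 1 gives the rate $n^{-1/2}$ for any $K_n$.

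## 3 Bounded Versus Unbounded Quantile Functions

The check loss grows linearly. For unbounded functions we therefore measure distance by $h(t-t')$, where
$$h(t)^2=\frac1n\sum_{i,j}w_j\,\phi(t_{ij}),\qquad\phi(u)=\min(u^2,|u|).$$
Let Assumption 3′ be Assumption 3 with $\mathbb T_n=\mathbb R^{n\times K}$ and with both norms replaced by $h$.

**Theorem 3.** *Drop Assumption 1, and let Assumption 2 hold with $M=1$.*

*(a) If $\sup_{n,i,j}Ee^{\theta_0|Z_{ij}|}<\infty$ for some $\theta_0>0$, then Assumption 3′ implies the bound of Theorem 1(b), with $h$ in place of $\|\cdot\|$, for every fixed $\lambda$.*

*(b) Let $K=1$ with a fixed level, and let the errors be i.i.d. with a fixed law having no finite exponential moment of $|Z|$. Then there are priors $\Pi_n$ and $\epsilon_n\to0$ satisfying Assumption 3′ for which contraction in $h$ at rate $\epsilon_n$ fails for every $\lambda$.*

*Proof.* (a) Convexity, Assumption 2 and the Lipschitz property give
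$$\tfrac a2\,nh(t)^2\le E\ell(t)\le(1+b)\,nh(t)^2 .$$
Let $\tilde\ell=\ell-E\ell$. We claim that

$$\log Ee^{\theta\{\tilde\ell(t)-\tilde\ell(t')\}}\le(\theta^2+|\theta|)\,nh(t-t')^2\qquad(\theta\in\mathbb R), \tag{7}$$

$$\log Ee^{\theta\tilde\ell(t)}\le C\theta^2nh(t)^2\qquad(|\theta|\le\theta_0/2). \tag{8}$$

By independence over $i$ and Hölder's inequality with weights $w_j$, it suffices to consider a single pair $(i,j)$.

The function $z\mapsto\rho_\tau(z-u)-\rho_\tau(z-u')$ has oscillation $|u-u'|$. Its centered log moment generating function is thus at most $\min\{\theta^2(u-u')^2/8,\ |\theta||u-u'|\}$. This gives (7).

With $u'=0$, the same function is 1-Lipschitz in $z$ and has oscillation $|u|$. Its centered value at $Z$ is therefore bounded in absolute value by $\min(1,|u|)(2+|Z|+E|Z|)$. The inequality $e^y\le1+y+y^2e^{|y|}/2$ gives (8).

By (7), Proposition 1 holds with $C_\lambda=\lambda^2+\lambda(2+b)$. By (7) and (8), Lemma 2 applies to $V=-\lambda\tilde\ell$ with $\alpha_0=\theta_0/(2\lambda)$ and $\delta=\lambda a/16$. Since $E\ell\ge ax/8$ on $U(r)$, the final bound in (3) holds with $\kappa=2\lambda a$. The argument following (3) is unchanged.

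(b) One tail, say the upper one, has no exponential moment. There are then $y_k\to\infty$ such that $p_k=P(Z>y_k)$ satisfies $\log(1/p_k)=o(y_k)$. We may take $n_k=\lceil1/p_k\rceil$ strictly increasing.

For $n=n_k$, let $\Pi_n$ be uniform on $\{0,y_ke_1,\dots,y_ke_n\}$, where the $e_i$ are the coordinate vectors. For other $n$, let it be the point mass at $0$. Assumption 3′ holds with $n\epsilon_n^2=1+\log(n+1)$.

For $n=n_k$, some error exceeds $y_k$ with probability at least $1-e^{-1}$. On that event the posterior mass at $0$ is at most $e^{-\lambda\tau_1y_k}\to0$. Every other support point has $h(t)^2=y_k/n$, and $y_k/(n\epsilon_n^2)\to\infty$. ∎

## 4 Examples

Both examples use $X_i=i/n$ and the non-crossing model $Q_\tau=g+\psi(\tau)s$. Here $\psi$ is a fixed increasing function on $[\tau_*,1-\tau_*]$ with $|\psi|\le1$. The levels and weights are as in Assumption 4.

Given a number of bins $J$, the pair $(g,s)$ is constant on each interval $((l-1)/J,l/J]$. Its values are independent and uniform on $[0,1]^2$. We assume
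$$\Pr(J=m)\ge e^{-Cm\log(m+1)}\qquad(m\ge1),$$
which allows both geometric and shifted Poisson laws.

The true $g_0,s_0:[0,1]\to(0,1)$ are Hölder continuous of order $\beta\in(0,1]$, and Assumption 2 holds. Assumptions 1 and 4 are satisfied with $M=M'=2$.

### 4.1 Example 1: Adaptation with any number of levels

**Proposition 2.** *In this model, suppose $m^{-1}\log\Pr(J\ge m)\to-\infty$. Then, for every fixed $\lambda$ and arbitrary $K_n$, the posterior contracts almost surely at the rate $\epsilon_n=(\log n/n)^{\beta/(2\beta+1)}$.*

*Proof.* Require each of the $2m$ heights to lie within $m^{-\beta}$ of the true value at the end of its bin. This gives

$$\pi_n(C_1m^{-\beta})\ge\Pr(J=m)\,m^{-2\beta m}\ge e^{-C_2m\log(m+1)}. \tag{9}$$

Take $m=\lceil(n/\log n)^{1/(2\beta+1)}\rceil$ and write $x=nr^2$. For large $L$ and $r\ge L\epsilon_n$, we obtain $\pi_n(r)\ge e^{-x/A}$. This proves Assumption 3(i).

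For (ii), let $W$ consist of the arrays in $B_n(r)$ obtained from at most $m=\lfloor c_Ax\rfloor$ bins. It lies in $m$ affine spaces of dimension at most $2m$. A volume comparison gives
$$\mathcal N(r/A,W,\|\cdot\|)\le m(1+4A)^{2m}\le e^{x/A}$$
for small $c_A>0$. For large $x$, $\Pr(J>m)\le e^{-(A+1)x}\le e^{-Ax}\pi_n(r)$. Now apply Theorem 1. ∎

### 4.2 Example 2: How many quantiles can be modeled at unit scale?

The next result exhibits inconsistency with the prior, the truth and the error distribution all fixed.

**Proposition 3.** *In this model there are $\epsilon,C'>0$, depending only on $\tau_*$, $b$ and $g_0$, such that $\Pi_{n,\lambda_n}(\|t\|\le\epsilon\mid Y_{1:n})\to0$ in probability whenever, for large $n$,*
$$\lambda_n\ge C'\{1-n^{-1}\log\Pr(J\ge n)\}.$$

*Proof.* Put $\xi_i=K^{-1}\sum_j(\tau_j-I_{(Z_{ij}\le0)})$. Considering the event $Y_i>q_{iK}$ shows that $E|\xi_i|\ge\tau_*^2$. Choose $0<\delta\le\tau_*^2/(2b)$ with $\delta\le g_0\le1-\delta$. Set $\epsilon=\delta\tau_*^2/8$ and $\hat t_{ij}=\delta\,\mathrm{sign}(\xi_i)$.

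Then $S(\hat t)=\delta\sum_i|\xi_i|$ and $R(\hat t)\le R(\delta\mathbf 1)+R(-\delta\mathbf 1)$. The last sum has mean at most $bn\delta^2$. By Chebyshev's inequality, $-\ell(\hat t)\ge3\epsilon n$ with probability tending to one.

When $J\ge n$, the design points lie in different bins. The conditional prior probability of $\|t-\hat t\|\le\epsilon$ is then at least $(\epsilon/2)^{2n}$. By (2), on the preceding event,
$$D_{\lambda_n}\ge\Pr(J\ge n)(\epsilon/2)^{2n}e^{2\lambda_n\epsilon n}.$$
The numerator over $B_n(\epsilon)$ is at most $e^{\lambda_n\epsilon n}$. With $C'=\{1+2\log(2/\epsilon)\}/\epsilon$, the ratio is at most $e^{-n}$. ∎

Consider unit scales, so that $\lambda_n=K_n$.

If $J$ is geometric, Proposition 3 gives inconsistency as soon as $K$ exceeds a constant. With correctly specified likelihoods, geometric priors on the number of basis functions give nearly minimax rates (Shen and Ghosal 2015). That guarantee does not transfer to (1).

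If $J-1$ is Poisson, then $\log\Pr(J>cn)\sim-cn\log n$ for each $c>0$. Use (9) with fixed $m$, and the sieve of Proposition 2 with $r=M$. These verify Theorem 2(a) when $K_n=o(\log n)$, so the posterior is consistent. Proposition 3 gives inconsistency when $K_n\ge C''\log n$ for a sufficiently large $C''$. For this prior, the critical number of jointly modeled quantiles has order $\log n$.

## 5 Conclusion

For bounded quantile functions and non-extreme levels, we characterized the priors on $\mathbf Q-\mathbf Q_0$ for which the pseudo-joint ALD posterior attains a given rate at every fixed learning rate and under every regular sampling distribution. Under Assumption 4 we also characterized consistency at every common scale. There, the prior mass outside the sieve must decay exponentially in $nK_n$, while the entropy must remain small relative to $n$.

The converses do not decide what happens at one particular scale under one particular error distribution. For unbounded functions we have proved sufficiency only. These questions, and the coverage of credible sets, are not settled here.

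## Appendix

### A Details of the Proofs of Lemmas 1–4

**Proof of Lemma 1.** Put $m_i(t)=\sum_jw_j|t_{ij}|$, so that $\sum_im_i(t)^2\le n\|t\|^2$. As functions of $Y_i$, both $S_i(t)$ and $\ell_i(t)$ have oscillation at most $m_i(t)$. Assumption 2 gives
$$\tfrac a2n\|t\|^2\le ER(t)=E\ell(t)\le\tfrac b2n\|t\|^2 .$$
Part (a) follows from Hoeffding's lemma.

For (b), use $|S_i(t-t')|\le2M$ and $e^y\le1+y+y^2e^{|y|}/2$, and multiply over $i$.

For (c), note that $0\le R_i(t)\le M$. Convexity gives $e^{\pm\theta R_i}\le1+R_i(e^{\pm\theta M}-1)/M$. Take expectations and multiply over $i$. ∎

**Proof of Lemma 2.** Set
$$\alpha=\min\{1,\alpha_0,\delta/(4C)\},\qquad A_0=\max\{C,\ 8/(\alpha\delta),\ 2\sqrt{C/\delta}\}.$$
Markov's inequality, with a union bound in the second line, gives
$$\begin{aligned}
P\Big(\int_{B\setminus W}e^Vd\nu>e^{\delta x}\Big)&\le e^{(C-A-\delta)x}\le e^{-\delta x},\\
P\Big(\max_{t\in W}V(p(t))>\delta x/2\Big)&\le e^{(1/A+C\alpha^2-\alpha\delta/2)x}\le e^{-\alpha\delta x/8},\\
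P\Big(\int_We^{V-V\circ p}d\nu>e^{\delta x/2}\Big)&\le e^{(C/A^2-\delta/2)x}\le e^{-\delta x/4}.
\end{aligned}$$
Outside these three events, $\int e^Vd\nu\le2e^{\delta x}$. Take $c=\alpha\delta/8$. ∎

Lemma 3 requires a Sudakov-type inequality for summands that need not be symmetric. Its Bernoulli counterpart is due to Talagrand (1993). The proof below is a leave-one-out (cavity) version of the Gaussian identity for Gibbs averages found, for example, in Chu and Raginsky (2025, Lemma 2).

**Lemma 5.** *Let $T$ have $N\ge4$ elements. Let $G_1,\dots,G_n$ be independent centered random vectors indexed by $T$, with $|G_i(t)|\le M$, and put $G=\sum_iG_i$. If $E(G(t)-G(t'))^2\ge v>0$ for all $t\ne t'$, then*
$$E\max_TG\ge\min\{v/(90M),\ M\log N\}.$$

*Proof.* Let $\theta=1/(8M)$. For $0\le u\le\theta$, define random probability measures on $T$ by
$$\mu_{i,u}(t)\propto\exp\Big\{\theta\sum_{k\ne i}G_k(t)+uG_i(t)\Big\}.$$
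The measure $\mu=\mu_{i,\theta}$ is the same for all $i$, and $\mu_{i,0}$ is independent of $G_i$. Also $e^{-1/4}\le\mu_{i,u}/\mu_{i,0}\le e^{1/4}$. Differentiation gives
$$\frac d{du}\sum_t\mu_{i,u}(t)G_i(t)=\frac12\sum_{t,t'}\mu_{i,u}(t)\mu_{i,u}(t')(G_i(t)-G_i(t'))^2 .$$

Write $v_i(t,t')=E(G_i(t)-G_i(t'))^2$. Bound $\mu_{i,u}$ below by $e^{-1/4}\mu_{i,0}$, integrate over $u$, and take expectations. The term at $u=0$ has mean zero. By independence,
$$E\sum_t\mu(t)G_i(t)\ge\frac\theta{2\sqrt e}E\sum_{t,t'}\mu_{i,0}(t)\mu_{i,0}(t')v_i(t,t')\ge\frac\theta{2e}E\sum_{t,t'}\mu(t)\mu(t')v_i(t,t').$$
Let $\mu^*=\max_t\mu(t)$. Summing over $i$ yields
$$E\max_TG\ge\frac{\theta v}{2e}(1-E\mu^*).$$
If $E\mu^*\le1/2$, the right side is at least $v/(32eM)\ge v/(90M)$.

Suppose instead that $E\mu^*>1/2$. Jensen's inequality and concavity of the logarithm on $[1,N]$ give
$$\theta\Big(\max_TG-\frac1N\sum_tG(t)\Big)\ge\log(N\mu^*)\ge(\mu^*-1/N)\log N .$$
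Taking expectations, $E\max_TG\ge2M\log N$. ∎

**Proof of Lemma 3.** Define the constants by
$$3\gamma=\min\{1/(360MA^2),\ M/A\},\qquad b_0=2M/(e^{3M/\gamma}-1),$$
and take $x_0>\max(3,2A,2/\gamma^2)$.

We obtain the sieve from Fubini's theorem, adapting a device used in Barron's (1988) characterization by tests. Let $\Omega=\{D_\lambda\le d\}$ and
$$\Omega_t=\Omega\cap\{\ell(t)<-\gamma x\},\qquad W=\{t\in B_n(r):P(\Omega_t)\le e^{-2x}\}.$$
On $\Omega$ we have $\Pi_n(\ell<-\gamma x)\le de^{-\lambda\gamma x}$. Therefore $\int P(\Omega_t)d\Pi_n(t)\le de^{-\lambda\gamma x}$, and Markov's inequality gives the required bound on $\Pi_n(B_n(r)\setminus W)$.

It remains to bound the entropy. Call a set separated if its distinct points are more than $r/(2A)$ apart in $\|\cdot\|_*$. If every separated subset of $W$ has at most $e^{x/A}$ points, a maximal one supplies the required cover. Otherwise there is a separated $T\subseteq W$ with $N=\lfloor e^{x/A}\rfloor+1$ points, and $4\le N\le2e^x$. Lemma 5, with $v=x/(4A^2)$, gives

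$$E\max_TS\ge3\gamma x. \tag{10}$$

For each $t\in T$, Lemma 1(c) with $\theta=3/\gamma$ gives $P(R(t)>\gamma x)\le e^{-2x}$. Also $P(\Omega_t)\le e^{-2x}$, because $t\in W$. Since $S=R-\ell$,

$$P\big(\max_TS\le2\gamma x\big)\ge\tfrac34-2Ne^{-2x}\ge\tfrac12. \tag{11}$$

Let $H=\max_TS$, attained at $t^*$. Let $H^{(i)}$ be the maximum after $Y_i$ is replaced by an independent copy. Then $H-H^{(i)}\le m_i(t^*)$. The Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1) gives
$$\mathrm{Var}(H)\le\sum_iE(H-H^{(i)})_+^2\le E\sum_im_i(t^*)^2\le x .$$
By Chebyshev's inequality and (11), $EH\le2\gamma x+\sqrt{2x}<3\gamma x$. This contradicts (10). ∎

**Proof of Lemma 4.** Fix $i$ and write $u_j=t_{ij}-t'_{ij}$. Put
$$U_j=K^{-1}\sum_{k\ge j}u_k,\qquad U_{K+1}=0,\qquad U^*=\max_j|U_j|.$$
Summation by parts gives

$$\frac1K\sum_ju_j^2=u_1U_1+\sum_{j\ge2}U_j(u_j-u_{j-1})\le2(M+M')U^*. \tag{12}$$

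Let $I$ be the first $j$ with $Z_{ij}\le0$, with $I=K+1$ if there is none. Then $S_i(t-t')$ is a constant minus $U_I$. Moreover, $P(I=K+1)\ge\tau_*$ and $P(I=j)\ge\tau_*/K$ for $j\le K$.

Suppose $U^*>0$. Successive values of $U_j$ differ by at most $2M/K$, and the last value is zero. Thus at least $KU^*/(4M)$ indices satisfy $|U_j|\ge U^*/2$. Comparing two independent copies of $I$, we obtain
$$\mathrm{Var}\,S_i(t-t')\ge P(I=K+1)\,P(|U_I|\ge U^*/2)\,\frac{(U^*)^2}4\ge\frac{\tau_*^2(U^*)^3}{16M}.$$
The resulting bound is trivial when $U^*=0$. Substitute it in (12), average over $i$, and use concavity of the cube root. This gives
$$\|t-t'\|^2\le2(M+M')(16M/\tau_*^2)^{1/3}\,\|t-t'\|_*^{2/3}.\qquad∎$$
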